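\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\rmax}{\varrho_{\mathrm m}}
\newcommand{\rcr}{\varrho_{\mathrm c}}
\newcommand{\Hb}{H_{\mathrm b}}
\newcommand{\AO}{\mathcal A_{\mathrm O}}
\newcommand{\AU}{\mathcal A_{\mathrm U}}
\newcommand{\cL}{\mathcal L}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fq}{\mathfrak q}

\begin{document}

\title{A short proof of the mean error bounds for the\\ distributed local Kalman consensus filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Work bounded the mean error of their \emph{distributed local Kalman consensus filter} (DLKCF) on a freeway section that alternates between observable and unobservable traffic modes, provided each observable period exceeds a residence time. This article gives a short, self-contained proof in the setting of their analysis. The noise covariances are bounded above and below, the consensus term is bounded, and an unobservable section uses its two boundary sensors and predicts its mean estimate by the cell transmission model. In observable modes, the interior block of every transition matrix is a strict contraction, which bounds the error covariance without Gramians. In unobservable modes, the corrections made by the filter are summable, so the maximum principle bounds the estimate without a uniform bound on the Kalman gain. The same lemmas give stability of an always observable network for small consensus gains, and ultimate boundedness of an always unobservable section. The original bounds and residence times are recovered after two constants are repaired: one is misprinted, and an example shows that the other cannot be kept.
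\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ny} error bound for a Kalman filter on a freeway has to deal with three facts: (\textit{i}) the dynamics switch with the traffic regime; (\textit{ii}) a shock hides the interior of a section from the sensors at its ends, so the error covariance grows without bound; and (\textit{iii}) the position of the shock, and hence the transition matrix, is unknown. Sun and Work \cite{SW} handled all three for the \emph{distributed local Kalman consensus filter} (DLKCF) on the \emph{switching mode model} (SMM) of \cite{Munoz}. Their main theorem \cite[Prop.~4.11]{SW} bounds the mean error in terms of the covariances at the switching times, under a residence time condition on the observable periods. The purpose of this article is to prove it more simply.

The proof in \cite{SW} extends \cite{SW14} and has two long parts. For observable modes, it establishes uniform complete observability under arbitrary switching, applies the Gramian bounds of \cite{Jaz}, and treats the first $n-2$ steps separately. For unobservable modes, it bounds the Kalman gain through a vectorized recursion for a cross-covariance, and then runs two inductions along the cells. The authors continued this line of work in \cite{SW18,Sun18}; we know of no shorter proof. Related results concern other estimators, such as the observers in \cite{MC,CA} and the projected filter in \cite{dH}, which assumes collective observability.

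The general tools used here are classical. The inverse covariance serves as a Lyapunov function in \cite{DP} and, with a consensus term, in \cite{OS}. Bounding the covariance of a detectable system by comparison with a suboptimal gain is the method of \cite{AM}; see also \cite{ZZ} and the historical account in \cite{RQM}. The maximum principle for monotone schemes is standard \cite{CM}. From \cite{SW} we keep the observation that the two boundary cells form a closed subsystem, the idea that the conservation law controls the other cells, and the final induction over time intervals.

The contribution of this article is to replace each of the two long parts by one short lemma. (\textit{i}) Deleting the boundary cells turns every observable transition matrix into a strict Euclidean contraction. The covariance bound is then a one-step induction (Section~\ref{sub:O}). (\textit{ii}) In unobservable modes the variances grow at most polynomially, while the mean innovation decays geometrically. The corrections therefore have a finite sum, and only the corrections can push the estimate out of the physical range (Section~\ref{sub:U}). The main theorem follows in Section~\ref{sub:S}, and the other two main results of \cite{SW} are proved along the way. All statements concern the mean recursions analysed in \cite{SW}, which are listed as (A1)--(A3) in Section~\ref{sub:mean}. No lemma of \cite{SW} and no stability theorem for Kalman filters is invoked.

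Compared with \cite[Cor.~4.2]{SW}, whose closed-form covariance bound is exponential in $n^2$ for a section of $n$ cells, the bound obtained here is quadratic in $n$. The appendices are not part of the proof and only compare constants. Appendix~\ref{ap:const} shows that our theorem contains \cite[Prop.~4.11]{SW} with its own formulas, once a misprint is corrected and one covariance bound is enlarged where necessary. Appendix~\ref{ap:ex} shows that the printed statement can fail without that enlargement.

\section{Traffic model}

A section has $n\ge2$ cells, and $x^l$ is the entry of $x\in\mathbb R^n$ at cell $l$. Cells $1$ and $n$ are the \emph{boundary} and the others are \emph{interior}. Let $\Hb x=(x^1,x^n)^T$, so that $\Pi=I-\Hb^T\Hb$ projects onto the interior. We write $\|\cdot\|$ for the 2-norm.

\subsection{Cell transmission model}

Let $v_{\mathrm m}$ and $w$ be the freeflow and congestion wave speeds, and put $\alpha=v_{\mathrm m}\Delta t/\Delta x$ and $\beta=w\Delta t/\Delta x$. As in \cite{SW}, $0<\alpha,\beta<1$. The critical and maximum densities $0<\rcr<\rmax$ satisfy $\alpha\rcr=\beta(\rmax-\rcr)$. One step of the \emph{cell transmission model} \cite{Dag} is the map $\Phi:\mathbb R^n\to\mathbb R^n$ that leaves the boundary unchanged and acts on interior cells by
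\[
\Phi(x)^l=x^l+\phi(x^{l-1},x^l)-\phi(x^l,x^{l+1}),\qquad
\phi(a,b)=\min\{\alpha a,\ \beta(\rmax-b),\ \alpha\rcr\}.
\]
This map is nondecreasing in every coordinate. The claim is clear for the dependence of $\Phi(x)^l$ on $x^{l\pm1}$. As a function of $x^l$, the inflow is constant on $(-\infty,\rcr]$, the outflow is constant on $[\rcr,\infty)$, and each is $1$-Lipschitz. Since $\Phi$ also fixes constant vectors, it obeys the maximum principle
\begin{equation}\label{eq:max}
\Phi([a,b]^n)\subseteq[a,b]^n\quad\text{for all real }a\le b.
\end{equation}

\subsection{Switching mode model}

Let $Z$ be the $m\times m$ matrix with ones just below the diagonal and zeros elsewhere, and define
\[
\Theta_m=(1-\alpha)I+\alpha Z,\qquad \Delta_m=(1-\beta)I+\beta Z^T.
\]
The set $\AO$ of \emph{observable} transition matrices consists of: (\textit{i}) $\Theta_n$ with its $(1,1)$ entry replaced by $1$ (freeflow); (\textit{ii}) $\Delta_n$ with its $(n,n)$ entry replaced by $1$ (congestion); and (\textit{iii}) $\operatorname{diag}(\Delta_s,\Theta_{n-s})$ for $1\le s<n$ (congestion upstream of freeflow).

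The set $\AU$ of \emph{unobservable} matrices is indexed by a shock cell $j\in\{1,\dots,n\}$. These matrices satisfy $\Hb A=\Hb$ and, for interior $l$,
\[
(Ax)^l=\begin{cases}
\alpha x^{l-1}+(1-\alpha)x^l,& l<j,\\
\alpha x^{l-1}+x^l+\beta x^{l+1},& l=j,\\
(1-\beta)x^l+\beta x^{l+1},& l>j.
\end{cases}
\]
In both sets $A$ is nonnegative and every column of $\Pi A$ sums to at most $1$. For $A\in\AO$ the rows do too, so $\|\Pi A\|\le1$.

\section{Distributed local Kalman consensus filter}

\subsection{Kalman filter}

Step $k$ leads from time $k-1$ to time $k$, and all of its data carry the index $k$. The agent of a section computes
\begin{equation}\label{eq:KF}
\begin{gathered}
\Gamma_k^-=A_k\Gamma_{k-1}A_k^T+Q_k,\qquad S_k=R_k+H_k\Gamma_k^-H_k^T,\\
K_k=\Gamma_k^-H_k^TS_k^{-1},\qquad F_k=I-K_kH_k,\qquad \Gamma_k=F_k\Gamma_k^-.
\end{gathered}
\end{equation}
Here $\Gamma_k^-$ and $\Gamma_k$ are the matrices $\Gamma_{k|k-1}$ and $\Gamma_{k|k}$ of \cite{SW}. By the matrix inversion lemma, $\Gamma_k^{-1}=(\Gamma_k^-)^{-1}+H_k^TR_k^{-1}H_k$. For $P>0$ write $|x|_P^2=x^TP^{-1}x$. The next lemma collects four standard facts about a single step.

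\begin{lem}\label{lem:KF}
Suppose $\Gamma_{k-1}>0$, $R_k>0$ and $Q_k\ge q_1I>0$ in \eqref{eq:KF}. Then:
\begin{enumerate}
\item[(a)] $\Gamma_k\le(I-LH_k)\Gamma_k^-(I-LH_k)^T+LR_kL^T$ for every gain $L$;
\item[(b)] if $A_k\Gamma_{k-1}A_k^T\le pI$, then $|A_kx|^2_{\Gamma_k^-}\le\frac{p}{p+q_1}|x|^2_{\Gamma_{k-1}}$;
\item[(c)] $|F_kx|^2_{\Gamma_k}+|H_kx|^2_{S_k}=|x|^2_{\Gamma_k^-}$;
\item[(d)] $|(K_ky)^l|^2\le\Gamma_k^-(l,l)\,|y|^2_{S_k}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The right side minus the left side is $(L-K_k)S_k(L-K_k)^T$.

(b) We have $\Gamma_k^-\ge(1+q_1/p)A_k\Gamma_{k-1}A_k^T$, that is, $\|(\Gamma_k^-)^{-1/2}A_k\Gamma_{k-1}^{1/2}\|^2\le p/(p+q_1)$.

(c) Since $\Gamma_k^{-1}F_k=(\Gamma_k^-)^{-1}$, we have $F_k^T\Gamma_k^{-1}F_k=(\Gamma_k^-)^{-1}-H_k^TS_k^{-1}H_k$.

(d) Use the Cauchy--Schwarz inequality and $K_kS_kK_k^T=\Gamma_k^--\Gamma_k\le\Gamma_k^-$.
\end{proof}

\subsection{Mean dynamics of the DLKCF}\label{sub:mean}

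The freeway is covered by a chain of overlapping sections. Each agent runs \eqref{eq:KF} and, in observable modes, adds to its estimate a consensus term whose norm is capped by a design constant $\hat c$. Fix a section. Let $\rho_k$ be its mean density, $x_k$ its mean posterior estimate, and $\eta_k=x_k-\rho_k$ its mean error. Every step is either observable or unobservable, and the following assumptions are in force throughout.

\begin{enumerate}
\item[(A1)] $\Gamma_0>0$, $q_1I\le Q_k\le q_2I$ and $r_1I\le R_k\le r_2I$, with $q_1,r_1>0$. The rows of $H_k$ are distinct rows of the identity, including the first and the last. Moreover $\rho_k\in[0,\rmax]^n$.
\item[(A2)] At an observable step, $A_k\in\AO$ and
\[
\eta_k=F_kA_k\eta_{k-1}+u_k,\qquad\|u_k\|\le\hat c,
\]
where $u_k$ is the mean consensus term.
\item[(A3)] At an unobservable step, $A_k\in\AU$, $H_k=\Hb$, $\Hb\rho_k=\Hb\rho_{k-1}$, and
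\[
x_k=\Phi(x_{k-1})-K_k\Hb\eta_{k-1}.
\]
The shock cell of $A_k$ is arbitrary and need not be the true one.
\end{enumerate}

\begin{remark}
These are the recursions on which the proofs of \cite{SW} operate. Assumption (A2) is (13) and (15) there. Assumption (A3) is the recursion in the proof of Proposition~4.8 and in Appendices F--H there, which likewise use only the boundary sensors. As in \cite{SW}, the recursions are taken as the definition of the mean dynamics. We make no claim that expectation commutes with $\Phi$ or with data-dependent gains.
\end{remark}

\section{Stability and performance analysis}

In Sections~\ref{sub:O} and~\ref{sub:U}, time is counted from the start of an interval $(0,\bar k]$, $\bar k\le\infty$, whose steps are all of one kind. The covariance at its start is denoted by $M=\Gamma_0$.

\subsection{Decay of the mean error in observable modes}\label{sub:O}

Put $\nu=\min\{\alpha(1-\alpha),\beta(1-\beta)\}$ and $\mu=(1-\nu/n^2)^{1/2}<1$. The key fact is
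\begin{equation}\label{eq:mu}
\|\Theta_m\|\le\mu,\qquad\|\Delta_m\|\le\mu\qquad(m\le n).
\end{equation}
Indeed, $x=\sum_{j=0}^{m-1}Z^j(x-Zx)$ gives $\|x\|\le n\|x-Zx\|$, and therefore
\[
\|\Theta_mx\|^2=(1-\alpha)\|x\|^2+\alpha\|Zx\|^2-\alpha(1-\alpha)\|x-Zx\|^2\le\mu^2\|x\|^2.
\]
The same computation applies to $\Delta_m^T$. The interior block of any $A\in\AO$ is $\operatorname{diag}(\Delta_m,\Theta_{n-2-m})$ for some $0\le m\le n-2$, so $\|\Pi A\Pi\|\le\mu$.

\begin{lem}\label{lem:cov}
On an observable interval, $\fl(M)^{-1}I\le\Gamma_k\le\fp(M)I$ for $0\le k\le\bar k$, where
\[
\fl(M)=\max\{\|M^{-1}\|,\ q_1^{-1}+r_1^{-1}\},\qquad
\fp(M)=\max\{\|M\|+q_2,\ n^2(q_2+r_2)/\nu\}.
\]
\end{lem}
\begin{proof}
The case $k=0$ is clear, so let $k\ge1$. The lower bound follows from $\Gamma_k^{-1}=(\Gamma_k^-)^{-1}+H_k^TR_k^{-1}H_k$.

For the upper bound, consider the gain $L=(I-\Pi)H_k^T$, which overwrites the two boundary estimates by their measurements. It satisfies $LH_k=LL^T=I-\Pi$, so Lemma~\ref{lem:KF}(a) gives
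\[
\Gamma_k\le\Pi A_k\Gamma_{k-1}A_k^T\Pi+q_2\Pi+r_2(I-\Pi).
\]
Let $p=\fp(M)$. We claim that $\Gamma_k\le p\Pi+r_2(I-\Pi)$, which suffices because $r_2\le p$. For $k=1$ the first term above is at most $\|M\|\Pi$. For $k>1$ we have $\Gamma_{k-1}\le p\Pi+r_2I$ by induction, so the first term is at most $(\mu^2p+r_2)\Pi$. In both cases it is at most $(p-q_2)\Pi$.
\end{proof}

With $\sigma=\max_{A\in\AO}\|A\|$, define
\[
\fa_*(M)=\big(\fp(M)\fl(M)\big)^{1/2},\qquad
\fq_*(M)=\left(\frac{\sigma^2\fp(M)}{\sigma^2\fp(M)+q_1}\right)^{1/2}<1.
\]

\begin{prop}\label{prop:O}
On an observable interval, let $a\ge\fa_*(M)$, $\fq_*(M)\le q<1$ and $E\ge\|\eta_0\|$. Then
\begin{equation}\label{eq:O}
\|\eta_k\|\le\hat c+\frac{\hat c\,aq}{1-q}+aq^k\left(E-\frac{\hat c}{1-q}\right),\qquad 0<k\le\bar k.
\end{equation}
\end{prop}
\begin{proof}
Lemma~\ref{lem:KF}(b),(c) with $p=\sigma^2\fp(M)$ gives $|F_kA_kx|_{\Gamma_k}\le q|x|_{\Gamma_{k-1}}$. By Lemma~\ref{lem:cov}, a product of $j$ consecutive matrices $F_kA_k$ thus has norm at most $aq^j$. Iterating (A2) yields $\|\eta_k\|\le aq^kE+\hat c+\hat c\,a\sum_{j=1}^{k-1}q^j$, which is \eqref{eq:O}.
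\end{proof}

The rest of this subsection proves the stability result \cite[Prop.~4.5]{SW} and is not needed for the main theorem. Stack the errors of all sections into $\eta_k$, and the matrices in \eqref{eq:KF} into block diagonal matrices. Let $\hat I_{i,j}$ select the cells that section $i$ shares with its neighbor $j$, and let $\gamma_{i,k}^j=\gamma_{j,k}^i\ge0$ be the scaling factors of the consensus gains. The consensus term of the DLKCF is $u_k=-\Gamma_k^-\cL_kA_k\eta_{k-1}$, where the symmetric matrix $\cL_k\ge0$ is defined by
\[
\zeta^T\cL_k\zeta=\sum_i\gamma_{i,k}^{i+1}\|\hat I_{i,i+1}\zeta_i-\hat I_{i+1,i}\zeta_{i+1}\|^2.
\]
Following \cite{OS,SW}, put $X_k=A_k\Gamma_{k-1}A_k^T$, $G_k=\Gamma_k^-\Gamma_k^{-1}\Gamma_k^-$ and $\Lambda_k=X_k^{-1}-G_k^{-1}$.

\begin{prop}\label{prop:GAS}
Suppose that every step of every section is observable and that
\begin{equation}\label{eq:small}
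\cL_kG_k\cL_k\le\Lambda_k\quad\text{for all }k.
\end{equation}
Then the stacked mean error is globally exponentially stable. Condition \eqref{eq:small} holds whenever all scaling factors lie below a positive constant that does not depend on $k$ or on the switching sequences.
\end{prop}
\begin{proof}
The set $\AO$ is finite and consists of invertible matrices, and $G_k\ge\Gamma_k^-\ge X_k+q_1I$. By Lemma~\ref{lem:cov}, the matrices $\Gamma_k,X_k,G_k,\Lambda_k$ therefore lie between fixed positive multiples of $I$. This proves the last assertion. It also shows that \eqref{eq:small} bounds $\|\cL_k\|$, so $\varepsilon\cL_kG_k\cL_k\le2\cL_k$ for a fixed $\varepsilon\in(0,1)$. Adding $1-\varepsilon$ times \eqref{eq:small} gives $\cL_kG_k\cL_k\le2\cL_k+(1-\varepsilon)\Lambda_k$.

Let $V_k=|\eta_k|^2_{\Gamma_k}$ and $\zeta=A_k\eta_{k-1}$. Then $V_{k-1}=|\zeta|^2_{X_k}$ and $\eta_k=F_k(\zeta-G_k\cL_k\zeta)$, so $V_k=|\zeta-G_k\cL_k\zeta|^2_{G_k}$. Hence
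\[
V_k-V_{k-1}=-\zeta^T(\Lambda_k+2\cL_k-\cL_kG_k\cL_k)\zeta\le-\varepsilon\,\zeta^T\Lambda_k\zeta\le-\varepsilon'V_{k-1}
\]
for a fixed $\varepsilon'>0$.
\end{proof}

\begin{remark}
The local rule $\gamma_i^j<\gamma_i^*$ of \cite{SW} implies \eqref{eq:small}; we drop the index $k$. In that rule the two overlaps of a section are disjoint and
\[
(\gamma_i^*)^2=\min_{|j-i|\le1}\lambda_{\min}(\omega_{ij}\Lambda_j)\big/\|D_i^TG_iD_i\|,
\]
where the weights $\omega_{ij}>0$ satisfy $\sum_{i:|i-j|\le1}\omega_{ij}=1$, and $D_i$ is block row $i$ of $\cL$ with unit scaling factors. We have $(\cL\zeta)_i=D_i\xi$, where $\xi$ arises from $(\zeta_j)_{|j-i|\le1}$ by multiplying each entry by $0$ or by $\gamma_i^{i\pm1}$. Thus $(\cL\zeta)_i^TG_i(\cL\zeta)_i\le\sum_{|j-i|\le1}\omega_{ij}\zeta_j^T\Lambda_j\zeta_j$, and summing over $i$ gives \eqref{eq:small}.
\end{remark}

\subsection{Bounded mean estimates in unobservable modes}\label{sub:U}

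We return to a single section. Let $b_k=\Hb\eta_k$ be the boundary error and $d_k=K_kb_{k-1}$ the correction in (A3). Put
\[
\theta=\frac{r_2}{r_2+q_1},\qquad\tau=\frac1{1-\theta}=1+\frac{r_2}{q_1},\qquad
\kappa(M)=\frac{n(\|M\|+q_2)}{q_1}.
\]

\begin{lem}\label{lem:sum}
On an unobservable interval,
\begin{equation}\label{eq:sum}
\sum_{0<k\le\bar k}\|d_k\|_\infty\le\tau^2\sqrt{2\kappa(M)}\,\|\eta_0\|.
\end{equation}
Moreover, for $0<k\le\bar k$,
\begin{equation}\label{eq:decay}
\|b_k\|^2\le(r_2/q_1)\,\theta^{k-1}\|\eta_0\|^2,\qquad
\|d_k\|_\infty^2\le\kappa(M)\,k^3\theta^{k-1}\|\eta_0\|^2.
\end{equation}
\end{lem}
\begin{proof}
\textbf{Step 1.} The mean innovation decays geometrically.

Since $\Hb A_k=\Hb$, the $2\times2$ matrices $B_k=\Hb\Gamma_k\Hb^T$ satisfy \eqref{eq:KF} with identity transition and output matrices and with model noise $\Hb Q_k\Hb^T\ge q_1I$. This small filter has the same $S_k$ and the gain $\Hb K_k$. By (A3), $b_k=(I-\Hb K_k)b_{k-1}$.

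Apply Lemma~\ref{lem:KF} to it. Part (a) with $L=I$ gives $B_k\le r_2I$ for $k\ge1$. Part (c) gives $|b_k|^2_{B_k}+|b_{k-1}|^2_{S_k}=|b_{k-1}|^2_{B_k^-}$. The right side is at most $\|\eta_0\|^2/q_1$ for $k=1$, and by part (b) at most $\theta|b_{k-1}|^2_{B_{k-1}}$ for $k\ge2$. Multiplying by $\theta^{1-k}$ and telescoping yields
\begin{equation}\label{eq:tele}
\theta^{1-k}|b_k|^2_{B_k}+\sum_{j=1}^k\theta^{1-j}|b_{j-1}|^2_{S_j}\le\|\eta_0\|^2/q_1.
\end{equation}

\noindent\textbf{Step 2.} The variances grow polynomially.

Applied to a nonnegative vector, a matrix in $\AU$ preserves the boundary entries and raises the sum of the interior entries by at most the sum of the boundary entries. Starting from coordinate vectors, we see that a product of $m\ge1$ such matrices has entries in $[0,m]$. Its rows therefore have squared norm at most $nm^2$.

Let $\Xi_{k,j}=A_k\cdots A_{j+1}$ and $\Xi_{k,k}=I$. Since $\Gamma_j\le\Gamma_j^-$, we have $\Gamma_k^-\le\Xi_{k,0}M\Xi_{k,0}^T+\sum_{j=1}^k\Xi_{k,j}Q_j\Xi_{k,j}^T$. Hence, for every cell $l$,
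\[
\Gamma_k^-(l,l)\le q_1\kappa(M)\,s_k,\qquad s_k=\sum_{m=1}^km^2\le k^3.
\]

\noindent\textbf{Step 3.} The corrections are summable.

By Lemma~\ref{lem:KF}(d), $\|d_k\|_\infty^2\le q_1\kappa(M)s_k|b_{k-1}|^2_{S_k}$. Together with \eqref{eq:tele} and $B_k\le r_2I$, this gives \eqref{eq:decay}. The Cauchy--Schwarz inequality and \eqref{eq:tele} give \eqref{eq:sum}, because $\sum_{k\ge1}s_k\theta^{k-1}=(1+\theta)\tau^4\le2\tau^4$.
\end{proof}

Define $\fg_*(M)=1+\tau^2\sqrt{2\kappa(M)}$ if $n\ge3$, and $\fg_*(M)=\sqrt{r_2/q_1}$ if $n=2$. Part (a) of the next proposition is what the main theorem needs. Part (b) is the ultimate bound \cite[Prop.~4.7]{SW}.

\begin{prop}\label{prop:U}
Consider an unobservable interval.
\begin{enumerate}
\item[(a)] For $0<k\le\bar k$, every $x_k^l$ lies within $\fg_*(M)\|\eta_0\|$ of $[0,\rmax]$. Consequently
\[
\|\eta_k\|\le\sqrt n\,\big(\rmax+\fg_*(M)\|\eta_0\|\big).
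\]
\item[(b)] If $\bar k=\infty$, then for every $\epsilon>0$ and every $x_0$ there is a time $T$ such that $x_k\in[-\epsilon,\rmax+\epsilon]^n$ for $k>T$. One $T$ serves all $x_0$ in a bounded set.
\end{enumerate}
\end{prop}
\begin{proof}
(a) If $n=2$, then $\eta_k=b_k$ and \eqref{eq:decay} applies. Let $n\ge3$. The distance from $x_0$ to $[0,\rmax]^n$ in the $\infty$-norm is at most $\|\eta_0\|$. By \eqref{eq:max}, $\Phi$ does not increase this distance, so step $k$ increases it by at most $\|d_k\|_\infty$. Now use \eqref{eq:sum}.

(b) The boundary cells are covered by \eqref{eq:decay}. Let $y_k$ be the vector of the negative parts $\max\{-x_k^l,0\}$ of the interior entries. We have $\Phi(x)\ge\Phi(\min\{x,0\})$ by monotonicity, and $\phi(a,b)=\alpha a$ for $a,b\le0$. Thus, entrywise,
\[
0\le y_k\le\Theta_{n-2}\,y_{k-1}+(\|b_{k-1}\|+\|d_k\|_\infty)\mathbf 1.
\]
By \eqref{eq:mu} and \eqref{eq:decay}, $y_k\to0$ uniformly for bounded $\|\eta_0\|$. The excesses $\max\{x_k^l-\rmax,0\}$ satisfy the same inequality with $\Delta_{n-2}$, because $\phi(a,b)=\beta(\rmax-b)$ for $a,b\ge\rmax$.
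\end{proof}

\subsection{Bounded mean error under switching}\label{sub:S}

Let $\fa,\fq,\fg$ be any functions of $M>0$ with
\begin{equation}\label{eq:adm}
\fa\ge\fa_*,\qquad\fq_*\le\fq<1,\qquad\fg\ge\fg_*.
\end{equation}
One may take the starred functions themselves, or those of \cite{SW} as repaired in Appendix~\ref{ap:const}. With $\fa$ and $\fq$ evaluated at $M$, define
\[
\fh(M)=\hat c+\frac{\hat c\,\fa\fq}{1-\fq},\qquad
\mathfrak t(\delta,E,M)=\begin{cases}
0,&E\le\hat c/(1-\fq),\\[2pt]
\log_{\fq}\dfrac{\delta}{\fa\,\big(E-\hat c/(1-\fq)\big)},&\text{otherwise.}
\end{cases}
\]

\begin{thm}\label{thm:main}
Assume (A1)--(A3) and $x_0\in[0,\rmax]^n$, and fix $\delta>0$. Let $(k_r,k_{r+1}]$, with $0=k_0<k_1<\cdots$, be the maximal intervals of observable or of unobservable steps; the last one, if any, is infinite. Put $M_r=\Gamma_{k_r}$, $E_0=\sqrt n\,\rmax$, and
\[
E_{r+1}=\begin{cases}
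\sqrt n\,\big(\rmax+\fg(M_r)E_r\big),&\text{if interval $r$ is unobservable,}\\
\delta+\fh(M_r),&\text{if interval $r$ is observable.}
\end{cases}
\]
Suppose that every observable interval meets the residence time condition $k_{r+1}-k_r>\mathfrak t(\delta,E_r,M_r)$. Then for all $r$ and all $k\in(k_r,k_{r+1}]$,
\[
\|\eta_k\|\le\begin{cases}
E_{r+1},&\text{if interval $r$ is unobservable,}\\
\max\{\hat c+\fa(M_r)\fq(M_r)E_r,\ \fh(M_r)\},&\text{if interval $r$ is observable.}
\end{cases}
\]
\end{thm}
\begin{proof}
We prove the bounds together with $\|\eta_{k_r}\|\le E_r$, by induction on $r$. This inequality holds for $r=0$ because $x_0,\rho_0\in[0,\rmax]^n$. Assume it for some $r$.

If interval $r$ is unobservable, Proposition~\ref{prop:U}(a) gives $\|\eta_k\|\le E_{r+1}$ throughout the interval. If it is observable, apply \eqref{eq:O} with $a=\fa(M_r)$, $q=\fq(M_r)$ and $E=E_r$. The right side is monotone in the elapsed time, equals $\hat c+aqE_r$ after one step, and tends to $\fh(M_r)$. This gives the stated bound. The right side is also below $\delta+\fh(M_r)=E_{r+1}$ once the elapsed time exceeds $\mathfrak t(\delta,E_r,M_r)$, which completes the induction.
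\end{proof}

\begin{remark}
The recursion for $E_r$ merges the cases listed in \cite[Prop.~4.11]{SW}. If interval $0$ is unobservable, $E_1$ is the quantity $\mathfrak e_0(\Gamma_0)$ there. For any later unobservable interval $r$,
\[
E_{r+1}=\sqrt n\,\big(\rmax+(\delta+\fh(M_{r-1}))\,\fg(M_r)\big)
\]
is the quantity $\mathfrak e(\delta,M_{r-1},M_r)$ there. Substituting these gives its three residence times and six bounds.
\end{remark}

\section{Conclusion}

Under (A1)--(A3), the three performance guarantees of \cite{SW} follow from two estimates. The interior contraction \eqref{eq:mu} bounds the covariance in observable modes, and the sum \eqref{eq:sum} bounds the total effect of the measurements in unobservable modes. The second estimate uses that the measured cells form a closed subsystem. Interior sensors during an unobservable period therefore remain outside the analysis, as they do in \cite{SW}.

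\appendices

\section{The constants of Sun and Work}\label{ap:const}

We check \eqref{eq:adm} for the functions in \cite[Prop.~4.11]{SW}, using only their definitions.

\emph{Observable modes.} The definitions in \cite[Lemma~4.4, Prop.~4.10]{SW} involve two functions $\fc_1\le\fc_2$ with $\fc_2\ge\fl$. With $p=1/\fc_1(M)$ they read
\[
\fa^2=p\,\fc_2,\qquad 1-\fq^2=\frac1{p\,\fc_2}\cdot\frac{q_1}{\sigma^2p+q_1}.
\]
Since $p\,\fc_2\ge1$, we get $\fa\ge\fa_*$ and $\fq_*\le\fq<1$ whenever $p\ge\fp(M)$. So it suffices to replace $\fc_1$ by $\min\{\fc_1,1/\fp\}$. Proposition~\ref{prop:O} uses $\fp(M)$ only as an upper bound for $\Gamma_k$. Hence no replacement is needed on an interval where the bound $\Gamma_k\le\fc_1(M)^{-1}I$ asserted in \cite{SW} is valid.

\emph{Unobservable modes.} Let $\check c=\max\{r_2/2,1/q_1\}+\max\{2/r_1,q_2\}$ and $c_0=\max\{1,\check c\,r_2/q_1\}$. The function used in \cite[Prop.~4.8]{SW} is $\fg=c_0+(n-2)c_0\mathfrak k/\min\{\alpha,\beta\}$. The last two terms of the maximum defining $\mathfrak k$ in \cite[Lemma~4.6]{SW} give
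\begin{equation}\label{eq:k}
\mathfrak k(M)\ge\frac{4(n-2)\check c\,\bar q}{r_1}\max\Big\{n^{3/2}(\|M\|+q_2),\ \frac{q_1}{1-\bar q}\Big\},\qquad
\frac1{1-\bar q^2}=\check c^{\,2}\Big(1+\frac{\check c}{q_1}\Big).
\end{equation}
Here we have corrected a misprint. The constant $\check c_3$ of that lemma must be replaced by its reciprocal, as its derivation shows; otherwise $\bar q^2$ is negative.

For $n=2$, $\check c\ge2$ gives $\fg=c_0\ge\max\{1,r_2/q_1\}\ge\fg_*$. Let $n\ge3$. From $\check c\ge2$ and $\check c^{\,2}\ge\check c/q_1\ge\tau/2$ we get $\bar q^2\ge3/4$ and $(1-\bar q)^{-1}\ge(1+\bar q)\tau^2/4$. Bounding the maximum in \eqref{eq:k} below by the geometric mean yields
\[
c_0\mathfrak k(M)\ge\tau^2\big(\bar q^2(1+\bar q)\sqrt n\,\kappa(M)\big)^{1/2}\ge\tau^2\sqrt{2\kappa(M)}.
\]
Thus $\fg\ge1+c_0\mathfrak k\ge\fg_*$.

\section{Why the covariance constant has to be enlarged}\label{ap:ex}

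The function $\fc_1$ comes from a Gramian bound quoted from \cite{Jaz}. Classical Riccati bounds are known to need correction \cite{HFA,PRV}. The following example, whose parameters are deliberately extreme, shows that the conclusion of \cite[Prop.~4.11]{SW} can fail with $\fc_1$ as printed.

Take $n=3$, $\alpha=\beta\le1/4$, $H_k=\Hb$, $u_k=0$, and $A_k=\operatorname{diag}(\Delta_1,\Theta_2)$ for all $k$. There is one infinite observable interval, so the residence time condition holds. Let $\rho_k=\rcr\mathbf 1$, which is an equilibrium with $\rcr=\rmax/2$, and let $\eta_0=(0,0,-\rcr)^T$. For a large number $\ell$ put
\[
\Gamma_0=I/\ell,\quad R_k=I/\ell,\quad Q_k=(I+v_kv_k^T)/\ell,\qquad
v_1=(0,\ell,1)^T,\quad v_k=\ell\,(0,-2,1)^T\ \ (k\ge2).
\]
The noise bounds hold strictly with $q_1=r_1=1/(2\ell)$, $r_2=2/\ell$ and $q_2=6\ell$.

\noindent\textbf{Step 1.} The printed bound.

For $n=3$, the definitions in \cite[Lemmas~4.1, 4.3, 4.4]{SW} give $\fa(\Gamma_0)\le\max\{4\ell,c_2\}$, where
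\[
c_2=\max\{r_2/\lambda,\ 1/q_1\}+\max\Big\{r_1^{-1}\big(1+\max_{A\in\AO}\|A^{-1}\|^2\big),\ q_2\Big\}
\]
and $\lambda>0$ depends only on $\alpha$. Since $\|A-I\|\le2\alpha\le1/2$, we have $\|A^{-1}\|\le2$, so $\fa(\Gamma_0)\le12\ell$ for large $\ell$. As $\hat c>0$ is arbitrary, the printed proposition would imply $\|\eta_k\|\le12\sqrt3\,\ell\rmax$ for all $k\ge1$.

\noindent\textbf{Step 2.} The actual error.

Cell $1$ is decoupled from the other two. Fix $\alpha$ and $k\ge1$, and let $\ell\to\infty$. Then $\Gamma_k/\ell\to\operatorname{diag}(0,p_k,0)$ and $\eta_k/\ell\to(0,\xi_k,0)^T$, as follows. At the first step, \eqref{eq:KF} gives $p_1=1-1/s$ and $\xi_1=(1-\alpha)\rcr/s\ge\rmax/12$, where $s=3+\alpha^2+(1-\alpha)^2\le4$. At later steps, the innovation variance of cell $3$ divided by $\ell$ tends to $1+\alpha^2p_{k-1}>0$. We may therefore pass to the limit in \eqref{eq:KF}, which gives
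\[
p_k=\frac{(1+\alpha)^2p_{k-1}}{1+\alpha^2p_{k-1}},\qquad
\xi_k=\frac{(1+\alpha)\xi_{k-1}}{1+\alpha^2p_{k-1}}.
\]
With $t=(1+\alpha)^{1-k}$, it follows that $\xi_k/p_k=t\xi_1/p_1$ and $1/p_k\le t^2/p_1+\alpha/2$. Hence $\xi_k\ge t\xi_1/(t^2+\alpha)$. Choose $k$ with $\sqrt\alpha/2\le t\le\sqrt\alpha$. Then $\xi_k\ge\rmax/(48\sqrt\alpha)$, which exceeds $12\sqrt3\,\rmax$ for $\alpha=10^{-7}$. The bound of Step 1 thus fails for large $\ell$.

\begin{thebibliography}{99}

\bibitem{SW} Y.~Sun and D.~B. Work, ``Scaling the Kalman filter for large-scale traffic estimation,'' arXiv:1608.00917, 2016. Statement numbers refer to this version.

\bibitem{Munoz} L.~Mu\~noz, X.~Sun, R.~Horowitz, and L.~Alvarez, ``Piecewise-linearized cell transmission model and parameter calibration methodology,'' \emph{Transp. Res. Rec.}, vol.~1965, 2006.

\bibitem{SW14} Y.~Sun and D.~B. Work, ``A distributed local Kalman consensus filter for traffic estimation,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2014.

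\bibitem{Jaz} A.~H. Jazwinski, \emph{Stochastic Processes and Filtering Theory}. Academic Press, 1970.

\bibitem{SW18} Y.~Sun and D.~B. Work, ``Error bounds for Kalman filters on traffic networks,'' \emph{Netw. Heterog. Media}, vol.~13, 2018.

\bibitem{Sun18} Y.~Sun, ``Scalable online estimation with performance guarantees: Application to traffic network monitoring,'' Ph.D. dissertation, University of Illinois at Urbana-Champaign, 2018.

\bibitem{MC} I.-C. Mor\u{a}rescu and C.~Canudas de Wit, ``Highway traffic model-based density estimation,'' in \emph{Proc. American Control Conf.}, 2011.

\bibitem{CA} S.~Coogan and M.~Arcak, ``Contraction-based observers using non-Euclidean norms with an application to traffic networks,'' arXiv:1711.05640, 2017.

\bibitem{dH} V.~de Heij, M.~U.~B. Niazi, S.~Ahmed, and K.~H. Johansson, ``Distributed traffic state estimation in connected vehicle and roadside infrastructure networks,'' arXiv:2607.09874, 2026.

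\bibitem{DP} J.~Deyst and C.~Price, ``Conditions for asymptotic stability of the discrete minimum-variance linear estimator,'' \emph{IEEE Trans. Autom. Control}, vol.~13, pp.~702--705, 1968.

\bibitem{OS} R.~Olfati-Saber, ``Kalman-consensus filter: Optimality, stability, and performance,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2009.

\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore, ``Detectability and stabilizability of time-varying discrete-time linear systems,'' \emph{SIAM J. Control Optim.}, vol.~19, pp.~20--32, 1981.

\bibitem{ZZ} Q.~Zhang and L.~Zhang, ``Boundedness of the Kalman filter revisited,'' hal-03485750, 2021.

\bibitem{RQM} J.~B. Rawlings, T.~Quah, and M.~A. M\"uller, ``On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: An optimization perspective,'' arXiv:2609.18925, 2026.

\bibitem{CM} M.~G. Crandall and A.~Majda, ``Monotone difference approximations for scalar conservation laws,'' \emph{Math. Comp.}, vol.~34, pp.~1--21, 1980.

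\bibitem{Dag} C.~F. Daganzo, ``The cell transmission model: A dynamic representation of highway traffic consistent with the hydrodynamic theory,'' \emph{Transp. Res. B}, vol.~28, pp.~269--287, 1994.

\bibitem{HFA} K.~L. Hitz, T.~E. Fortmann, and B.~D.~O. Anderson, ``A note on bounds on solutions of the Riccati equation,'' \emph{IEEE Trans. Autom. Control}, vol.~17, 1972.

\bibitem{PRV} M.~Pengov, E.~Richard, and J.-C. Vivalda, ``On the boundedness of the solutions of the continuous Riccati equation,'' \emph{J. Inequal. Appl.}, vol.~6, pp.~641--649, 2001.

\end{thebibliography}

\end{document}
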